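# The Fan-Out Threshold for Learning Bayesian Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many children a variable may have before a fully observed Bayesian network stops being efficiently learnable. Consider networks on $n$ binary variables with bounded fan-in and table entries bounded away from zero. When the fan-out is $O(\log n)$, known algorithms return an accurate factor graph in polynomial time. We show that this is the limit, up to a factor of $\log\log n$. Assuming hardness of learning with errors and the existence of indistinguishability obfuscation, no polynomial-time algorithm learns such networks at fan-out $\omega(\log n\log\log n)$. This holds even if every table entry lies in $[0.49,0.51]$, the factor scopes are given, and the learner may return any circuit that computes unnormalized probabilities. The learned distribution is at total variation distance $1-o(1)$ and KL-divergence $\Omega(n^{1-\epsilon})$ from the truth. In terms of the total interaction strength at a variable, the threshold is exactly of order $\log n$.

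## 1 Introduction

A Bayesian network with bounded fan-in has few parameters, and polynomially many samples determine its distribution accurately (Höffgen, 1993). The difficulty is to find an accurate model efficiently. Finding the best network is NP-hard, but a learner that only needs the distribution is free to represent it in some other way.

Abbeel, Koller and Ng (2005) used this freedom. They learn positive networks with bounded fan-in and bounded fan-out in polynomial time by returning a factor graph, whose partition function they never compute. They also point out that no efficient algorithm is known when only the fan-in is bounded. The algorithm of Klivans and Meka (2017) extends the guarantee to fan-out $O(\log n)$. No such restriction is needed statistically, and many natural models violate it, since one cause can have many effects.

In this paper we show that the restriction is computationally necessary. Under two cryptographic assumptions, every learner with running time $n^c$ fails on some network with constant fan-in, fan-out $O_c(\log n\log\log n)$, and tables as close to uniform as we like. The fan-in does not depend on $c$. Whatever efficiently evaluable model the learner returns, normalized or not, it underestimates the probability of almost every fresh sample by a factor of about $2^{n^{1-\epsilon}}$. The networks have width $O_c(\log n)$, which matches the range of the Klivans–Meka algorithm.

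The proof has two parts. We first build sampling procedures whose only secret is the order in which they generate their variables. Two such procedures can toss different numbers of coins while their outputs look alike.

We then replace these procedures by networks with nearly uniform tables. Ordinary fault-tolerant simulation does not suffice, because noise travels along edges and reveals the order. Our main tool is a noisy connection that can be generated in either direction with almost the same joint distribution. This part is unconditional.

## 2 Preliminaries

### 2.1 Networks and Hypotheses

Variables are binary, with values written as $\pm1$ or $0/1$ as convenient. Logarithms are base 2. The *fan-in* and *fan-out* of a Bayesian network are the largest numbers of parents and of children. A network is *$\gamma$-bounded* if all its conditional probability table entries lie in $[\gamma,1-\gamma]$.

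For a positive distribution on $\{\pm1\}^n$, write $\ln P(y)=\sum_I\psi_I\prod_{i\in I}y_i$. The *width* of $P$ is $\max_i\sum_{I\ni i}|\psi_I|$. For fixed $\gamma>0$ and fixed fan-in, a network of fan-out $D$ has width $O(D+1)$.

**Theorem 1** (Klivans & Meka, 2017). *Fix $t$. Let $P$ be a positive factor graph distribution on $\{\pm1\}^n$ with scopes of size at most $t$ and width at most $\Lambda$. Given $\Lambda$ and samples from $P$, one can find in time $e^{O(\Lambda)}\mathrm{poly}(n,1/\epsilon)$ a factor graph distribution $Q$ such that, with probability $0.9$, $Q(y)=(1\pm\epsilon)P(y)$ for all $y$.*

Our lower bound allows much more general hypotheses.

**Definition 1** (Score). *A* score *is a circuit $f:\{\pm1\}^n\to\mathbb Z$. It* represents *$Q$ if, for some constant $\tau$, we have $|f(y)-\tau-\log Q(y)|\le1$ whenever $Q(y)>0$. Its* agreement *with $P$ at tolerance $t$ is*
$$\mathrm{agr}_t(f,P)=\sup_\tau\ \Pr_{y\sim P}\big[\,|f(y)-\tau-\log P(y)|\le t\,\big].$$

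Factor graphs, Bayesian networks, energy-based models and autoregressive models all give scores. The learner need not know $\tau$.

### 2.2 Cryptographic Assumptions

Let $\lambda$ be a security parameter. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Two distributions are *close* if their total variation distance is negligible. They are *indistinguishable* if all circuits of size $\mathrm{poly}(\lambda)$ have negligible advantage in telling them apart.

**Assumption 1** (Learning with errors, LWE; Regev, 2005). *There are $\epsilon_0\in(0,1)$ and an efficiently samplable distribution $\chi$ on the integers in $[-\lambda,\lambda]$ with the following property. Let $\kappa=2\lceil\lambda^{\epsilon_0}\rceil$ and $q=2^\kappa$. For every polynomial $m$, the pair $(\bar A,s\bar A+e)$ is indistinguishable from uniform, where $\bar A\in\mathbb Z_q^{\lambda\times m}$ and $s\in\mathbb Z_q^\lambda$ are uniform and $e\sim\chi^m$.*

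**Assumption 2** (Indistinguishability obfuscation; Barak et al., 2001). *There is an efficient randomized map $\mathcal O$ from circuits to equivalent circuits such that $\mathcal O(\Pi)$ and $\mathcal O(\Pi')$ are indistinguishable whenever $\Pi$ and $\Pi'$ are equivalent and have the same size.*

Jain, Lin and Sahai (2021) derive Assumption 2 from well-studied hardness assumptions. Assumption 1 implies that pseudorandom functions exist (Goldreich et al., 1986; Håstad et al., 1999).

We also use the leftover hash lemma (Håstad et al., 1999). If $A\in\mathbb Z_q^{d\times m}$ and $w\in\{0,1\}^m$ are uniform, then $(A,Aw)$ is within distance $\sqrt{q^d2^{-m}}$ of uniform.

### 2.3 Menu Networks

**Definition 2** (Menu network). *A* rule *for a binary variable consists of a set of parents and a circuit mapping their values to a probability in $\{0,\frac12,1\}$. A* menu network *$\mathcal M$ lists at most 32 rules for each variable. Its size is the total number of variables, rules and circuit wires. A* selection *$w$ picks one rule per variable so that the parent relation is acyclic. It defines a distribution $P_w$.*

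The menu will be public and the selection secret.

## 3 Hiding the Number of Coins

Let $d=\lambda+1$, $\ell=d\kappa$, $m=3\ell^2$, $N=\sqrt q$ and $[N]=\{0,\dots,N-1\}$. Let $G\in\mathbb Z_q^{d\times\ell}$ be the matrix that assembles $d$ numbers from their binary digits. It is a bijection from $\{0,1\}^\ell$ to $\mathbb Z_q^d$, and we apply its inverse $G^{-1}$ to matrices column by column. We write $\mathrm{top}(\cdot)$ for the leading bit of an element of $\mathbb Z_q$. Matrix equations are modulo $q$.

### 3.1 Inverting a Matrix by Reordering

For $D\in\mathbb Z_q^{d\times m'}$ with $m'=\mathrm{poly}(\lambda)$, let $\mathrm{Sol}(D,u)=\{r\in[N]^{m'}:Dr=u\}$. A *trapdoor* for $D$ is an integer matrix $W$ with $DW=G$ whose rows have $\ell_1$-norm at most $q^{1/3}$. The next lemma is a version of the sampler of Micciancio and Peikert (2012).

**Lemma 2.** *Let $W$ be a trapdoor for $D$, and fix any $u$. Then $|\mathrm{Sol}(D,u)|=N^{m'}/q^d$ up to negligible relative error. If $\rho\in[N]^{m'}$ is uniform and*
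$$\Delta=G^{-1}(u-D\rho),\qquad r=\rho+W\Delta,$$
*then $(r,\Delta)$ is close to uniform on $\mathrm{Sol}(D,u)\times\{0,1\}^\ell$.*

*Proof.* The map $\rho\mapsto(r,\Delta)$ is a bijection from $\mathbb Z^{m'}$ onto $\{r\in\mathbb Z^{m'}:Dr=u\}\times\{0,1\}^\ell$, with inverse $r-W\Delta$. Each coordinate moves by at most $q^{1/3}$. So the preimage of $\mathrm{Sol}(D,u)\times\{0,1\}^\ell$ lies between the boxes obtained by shrinking and enlarging $[N]^{m'}$ by $q^{1/3}$ on each side. Their sizes have ratio $1-O(m'q^{-1/6})$, and $2^\ell=q^d$. □

In particular, drawing a uniform $u$ and then a uniform solution $r$ is close to drawing a uniform $r$ and setting $u=Dr$.

A *planted* matrix $A=[A_1|\cdots|A_\ell]$ has independent blocks of $3\ell$ columns each. To draw $A_h$, pick a uniform binary vector $w_h$ ending in 1 and pick all but the last column uniformly. Set the last column so that $A_hw_h=G_h$, the $h$th column of $G$. By the leftover hash lemma, $A$ is close to uniform. The vectors $w_h$ form a block-diagonal trapdoor $W$.

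We want to run Lemma 2 with $W$ stored only in a selection. Let $A\in\mathbb Z_q^{d\times m}$ be arbitrary. Each row of $A_hw_h=G_h$ has the form $\sum_ta_tw_{h,t}=g$. Let $a_{t,j}$ and $g_j$ denote binary digits. Ripple-carry addition expresses this row by integer equations in binary unknowns:
$$X_{t-1,j}+a_{t,j}w_{h,t}+Y_{t,j}-X_{t,j}-2Y_{t,j+1}=0,\qquad X_{3\ell,j}=g_j .$$
Here $1\le t\le3\ell$ and $0\le j<\kappa$, the terms $X_{0,j}$ and $Y_{t,0}$ are omitted, and each row has its own $X$ and $Y$. Multiplying the equations by $2^j$ and summing recovers the row modulo $q$.

Write the combined system as $E\omega=b$. Call the unknowns $w_{h,t}$ *principal* and the others *auxiliary*. Each equation involves at most five unknowns and, taken alone, has a binary solution. The multipliers form a matrix $\Lambda$, with columns $\Lambda_i$, such that
$$\Lambda E=[A\,|\,0],\qquad\sum_{i\text{ in block }h}\Lambda_ib_i=G_h. \tag{1}$$
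If $A$ is planted, the $w_h$ extend to a binary solution $\omega$ of the whole system.

The *inverter* for $A$ has variables $R_{j,0},R_{j,1}\in\mathbb Z_q$ for each unknown $j$, a variable $T_i\in\mathbb Z_q$ for each equation $i$, and vectors $\Delta\in\{0,1\}^\ell$ and $u\in\mathbb Z_q^d$. All are stored bit by bit. Let $\Delta_{[j]}$ be the bit of $\Delta$ for the block containing unknown or equation $j$. Let $r$ list $R_{j,0}$ for the principal $j$. The menus are as follows.

- $R_{j,0}$ and $R_{j,1}$ may each be *fresh*, meaning uniform in $[N]$ for principal $j$ and in $\mathbb Z_q$ for auxiliary $j$. Either may instead be computed from the other using $R_{j,1}=R_{j,0}-\Delta_{[j]}$.
- For each binary solution $\beta$ of equation $i$ alone, there is a rule $T_i=\sum_jE_{ij}R_{j,\beta_j}$.
- $\Delta$ is uniform, or equals $G^{-1}(u-\Lambda T)$.
- $u$ equals $Ar$, or is supplied by an external rule.

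In the *forward* selection, all $R_{j,0}$ are fresh and $\Delta$ is uniform. The $R_{j,1}$ are then computed, each $T_i$ uses any of its rules, and $u=Ar$.

In the *backward* selection, which needs $\omega$, all $R_{j,\omega_j}$ are fresh and each $T_i$ uses $\beta=\omega$. The vector $u$ is supplied externally, independently of these fresh values. Then $\Delta=G^{-1}(u-\Lambda T)$, and finally the $R_{j,1-\omega_j}$ are computed.

**Lemma 3.** *Both selections always satisfy*
$$R_{j,1}=R_{j,0}-\Delta_{[j]},\qquad T_i=\sum_jE_{ij}R_{j,0}-b_i\Delta_{[i]},\qquad u=Ar. \tag{2}$$
*In the forward selection, $r$, $\Delta$ and the auxiliary $R_{j,0}$ are independent and uniform. In the backward selection, given $u$, the same holds up to negligible error, with $r$ uniform on $\mathrm{Sol}(A,u)$. Apart from any coins used to supply $u$, the forward selection tosses $\ell$ more coins.*

*Proof.* The first identity holds by construction. It gives $R_{j,\beta_j}=R_{j,0}-\beta_j\Delta_{[j]}$, and hence the second identity for every rule $\beta$. By (1), $\Lambda T=Ar-G\Delta$, which gives the third.

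In the backward selection, let $\rho$ list the fresh principal values. Then $\Lambda T=A\rho$ and $r=\rho+W\Delta$, so Lemma 2 applies. Each auxiliary $R_{j,0}$ is an independent uniform value shifted by a function of $(\rho,u)$. The $\ell$ extra coins are the bits of $\Delta$. □

Thus the whole inverter can be simulated from $r$, in the same way for both selections.

### 3.2 The Two Ensembles

Let $F_K$ be a pseudorandom function with a key of $\lambda'=\lfloor\lambda^{\epsilon_1}\rfloor$ bits. It reads the first $\lambda'$ bits of its input and returns one bit. For $v\in\mathbb Z_q^\lambda$ and a bit $p$, define
$$\varphi_{v,p}(s,K)=\mathbf 1\big[p=\mathrm{top}\langle s,v\rangle\oplus F_K(v)\big].$$
This predicate has a NAND circuit of depth $O(\log^2\lambda)+\mathrm{poly}(\lambda')$ in the bits of $(s,K)$. We choose $\epsilon_1>0$ so small that $(\ell+1)^{\rm depth}\le q^{1/4}$.

We use the matrix evaluation of Gentry et al. (2013) and Boneh et al. (2014). Attach a matrix $H_j\in\mathbb Z_q^{d\times\ell}$ to input $j$ of the circuit, and attach $0$ and $G$ to the constants. A gate with incoming matrices $H',H''$ gets $G-H'G^{-1}(H'')$. Let $H_{v,p}$ be the output matrix.

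If $H'=CV'+b'G$ and $H''=CV''+b''G$, then the gate gets
$$-C\big(V'G^{-1}(H'')+b'V''\big)+(1-b'b'')G.$$
So if $H_j=CV_j+(s,K)_jG$ with binary matrices $V_j$, induction on the depth gives
$$H_{v,p}=CV_{v,p}+\varphi_{v,p}(s,K)\,G, \tag{3}$$
where the entries of $V_{v,p}$ have magnitude at most $q^{1/4}$.

Both ensembles draw a planted matrix $C$, uniform matrices $H_j$, a uniform $u^*\in\mathbb Z_q^d$ and a uniform $s\in\mathbb Z_q^\lambda$. A *signature* of $(v,p)$ is an element of $\mathrm{Sol}([C|H_{v,p}],u^*)$. Let $\Pi$ be an obfuscation of the following circuit, padded to a fixed polynomial size:
$$(v,p,\sigma)\mapsto\mathrm{top}\langle s,v\rangle\ \text{ if $\sigma$ is a signature of $(v,p)$, and $0$ otherwise.}$$

The ensembles differ in a matrix $A\in\mathbb Z_q^{d\times m}$, whose first $\lambda$ rows we call $\bar A$ and whose last row we call $a$. In the *high* ensemble, $\bar A$ is uniform and $a=s\bar A+e$ with $e\sim\chi^m$. In the *low* ensemble, $A$ is planted.

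The menu network is the same function of $(A,C,H,u^*,\Pi)$ in both cases. It contains:

- an inverter for $A$, whose vector $u$ we write as $(v,u_d)$;
- a uniform bit $p$ and a uniform $r''\in[N]^\ell$;
- an inverter for $C$, with external rule $u'=u^*-H_{v,p}r''$ and resulting vector $r'$.

Put $\sigma=(r',r'')$. The external rule for $u$ makes every bit a fair coin, except that $\mathrm{top}(u_d)=\Pi(v,p,\sigma)$.

The inverter for $C$ always runs backward. The inverter for $A$ runs forward in the high ensemble and backward in the low one. The low selection is acyclic, since it can generate $v$, $\sigma$, $\mathrm{top}(u_d)$ and $r$ in that order.

### 3.3 Indistinguishability

**Proposition 4** (A hidden coin). *These menu networks have size $\mathrm{poly}(\lambda)$. For some $h=h(\lambda)$, the distribution $P_w$ is uniform on $2^{h+1}$ points in the high ensemble and on $2^h$ points in the low ensemble. Given $\mathcal M$ and any polynomial number of samples, the ensembles are indistinguishable.*

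*Proof.* Every selected rule is deterministic or a fair coin. The high selection tosses $\ell$ coins for $\Delta$, while the low one tosses $\ell-1$ for $u$. All other counts agree.

By Lemmas 2 and 3, up to negligible error, a sample can be simulated from $(r,p,\sigma)$. Here $p$ is uniform and $\sigma$ is a uniform signature of $(v,p)$, with $v=\bar Ar$. In the high ensemble, $r$ is uniform. In the low ensemble, $u$ is uniform subject to $\mathrm{top}(u_d)=\mathrm{top}\langle s,v\rangle$, and $r$ is uniform in $\mathrm{Sol}(A,u)$. Index the samples by $i$ and let $Z=(A,r_1,r_2,\dots)$.

*Step 1: $Z$ is indistinguishable from uniform in both ensembles.* In the high ensemble this is LWE. In the low ensemble, adding an error from $\chi$ changes $\mathrm{top}\langle s,v_i\rangle$ with negligible probability. By LWE we may therefore replace these bits by uniform bits, generating the $r_i$ with the trapdoor of $A$. The $u_i$ are then uniform, so $Z$ is close to uniform by Lemma 2.

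We also claim that in both ensembles, except with negligible probability,
$$\mathrm{top}(ar_i)=\mathrm{top}\langle s,v_i\rangle\text{ for all }i,\text{ and the }v_i\text{ have distinct }\lambda'\text{-bit prefixes.} \tag{4}$$
This is immediate in the low ensemble. In the high ensemble, $\bar A$ is close to the top part of a planted matrix, so the $v_i$ are close to uniform. Then so are the $\langle s,v_i\rangle$, provided $s$ has an odd entry. The difference $ar_i-\langle s,v_i\rangle=\langle e,r_i\rangle$ has magnitude at most $m\lambda N$, a negligible fraction of $q$. This proves (4).

*Step 2: everything else can be simulated from $Z$.* Fix $s$ and $Z$ satisfying (4). We make five changes, each of which is undetectable.

1. Draw $K$ and set $p_i=\mathrm{top}\langle s,v_i\rangle\oplus F_K(v_i)$. The key $K$ is used nowhere else, so pseudorandomness applies. Now $\varphi_{v_i,p_i}(s,K)=1$ for every $i$.

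2. Set $H_j=CV_j+(s,K)_jG$ with uniform binary $V_j$. This is a negligible change by the leftover hash lemma. By (3), $\binom{-V_{v_i,p_i}}{I}$ is a trapdoor for $[C|H_{v_i,p_i}]$, and we use it to sample $\sigma_i$. The trapdoor of $C$ is now unused, so we take $C$ uniform.

3. By LWE, replace the last row of $[C|u^*]$ so that, for a random vector $t$ ending in 1, the entries of $tC$ and the number $tu^*-q/2$ all lie in $[-\lambda,\lambda]$.

4. In the obfuscated circuit, replace $\mathrm{top}\langle s,v\rangle$ by $p\oplus F_K(v)$. The two circuits can differ only on a signed pair with $\varphi_{v,p}(s,K)=0$. By (3), its signature would satisfy $C(r'+V_{v,p}r'')=u^*$. After multiplication by $t$, the left side has magnitude at most $m\lambda N(1+\ell q^{1/4})<q/4$, while the right side is within $\lambda$ of $q/2$. So no such signature exists, and Assumption 2 applies.

5. Undo change 3 and then change 2.

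The final experiment uses $s$ only through the bits $\mathrm{top}\langle s,v_i\rangle$, which by (4) can be computed from $Z$. It is therefore an efficient randomized function of $Z$, the same for both ensembles. Step 1 completes the proof. □

## 4 Nearly Uniform Tables

We now simulate any menu network by a $\gamma$-bounded network. Samples from the new network can be produced from samples of the old one without knowing the selection. Apart from $\mathcal M$ and $w$, the notation of this section is independent of Section 3.

**Theorem 5** (Simulation: nearly uniform tables). *For every $\gamma<\frac12$ there is a $k$ such that the following holds for all fixed $\epsilon,c>0$ and all large $n$. Every menu network $\mathcal M$ of size at most $n^{1-\epsilon}$ determines $n$ scopes of size at most $k+1$ and a conditional distribution $\Gamma(y|x)$ on $\{\pm1\}^n$. Given $\mathcal M$, polynomial-size circuits can list the scopes, evaluate $\Gamma$, and sample it up to exponentially small error.*

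*For every selection $w$ there is a $\gamma$-bounded Bayesian network $P'_w$ that factors over these scopes. It has fan-in at most $k$, fan-out $O(\log n\log\log n)$ and width $O(\log n)$. There are also a decoding map $x(\cdot)$ and a set $\mathcal G$ such that:*

*(a) for every $x$, a draw $y\sim\Gamma(\cdot|x)$ satisfies $y\in\mathcal G$ and $x(y)=x$ with probability at least $1-n^{-c}$;*

*(b) for every $y\in\mathcal G$, we have $P'_w(y)\ge(1-n^{-c})\,P_w(x(y))\,\Gamma(y|x(y))$.*

The proof takes up the rest of this section. We call the new variables *nodes*. Fix a rational $0<\alpha\le1/16$ with $\gamma\le\frac12-3\alpha$, so that any conditional mean in $[-6\alpha,6\alpha]$ is allowed.

Table 1: Parameters of the simulation.

| Symbol | Value | Role |
|---|---|---|
| $\zeta$ | $n^{-c-2}$ | error per node |
| $B$ | least power of two with $e^{-2\alpha^2B}\le\zeta$ | bundle size, $\Theta(\log n)$ |
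| $\eta$ | $B\alpha^{2\log B}$ | signal passed by a tree, $B^{-\Theta(1)}$ |
| $\xi$ | $B^{-a}$ | decay between levels |
| $\delta_t$ | $\xi^{t+1}$ | strength of a link at level $t$ |
| $t^*$ | least $t$ with $\delta_t\le\zeta$ | last level |

Since $B^{at^*}<n^{c+2}$, we can choose the integer constant $a$ so that $\xi=o(\eta)$ and $B^{2t^*}\le n^{\epsilon/2}$.

### 4.1 Reliable Computation and Steering

Following von Neumann (1956) and Pippenger (1985), we represent a circuit wire by a *bundle* of $B$ nodes. A bundle is *correct* if at least $(\frac12+\alpha)B$ of its nodes equal the value of the wire.

To read an existing node, we give it a bundle of $B$ children, each agreeing with it with probability $\frac12+3\alpha$. A node is read only once, and a binary tree of copy gates distributes the result to all its users. Every gate has at most two inputs and two users.

Let $k_0=\lceil\alpha^{-3}\rceil$. Each node in the bundle of a gate takes the majority of $k_0$ prescribed positions in each input bundle. It applies the gate and outputs the result with probability $\frac12+3\alpha$.

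The positions can be prescribed so that any correct input bundle misleads at most $\alpha B$ nodes. To see this, choose them independently at random. For a fixed correct bundle, Hoeffding's inequality shows that each node is misled with probability at most $e^{-2/\alpha}$. A union bound over bundle values and sets of nodes gives failure probability at most $4^Be^{-2B}<1$.

Given correct inputs, the expected fraction of right nodes is at least $\frac12+3\alpha-12\alpha^2\ge\frac12+2\alpha$. The output bundle is therefore incorrect with probability at most $e^{-2\alpha^2B}\le\zeta$. The same bound holds for reading. Let $\mathcal G$ be the set of configurations in which all bundles are correct. By considering the first incorrect bundle, we see that $\mathcal G$ has probability at least $1-n\zeta$ in each network below.

Circuits can read their own nodes, and so they can compensate for their own noise.

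**Lemma 6** (Steering). *Suppose a circuit computes a rational $\theta\in[-1,1]$ with $\mathrm{polylog}(n)$ bits. With $\mathrm{polylog}(n)$ more gates, it can produce $B$ bundles whose averages $m_0,\dots,m_{B-1}$ satisfy, on $\mathcal G$,*
$$\Big|\theta-\sum_{s<B}(1-\alpha)^sm_s\Big|\le2\zeta .$$

*Proof.* Let $e_s=\theta-\sum_{j<s}(1-\alpha)^jm_j$. The circuit computes $e_s$ exactly by reading the earlier bundles, and bundle $s$ carries its sign. Then $m_s$ has that sign, and $2\alpha\le|m_s|\le1$. If $|e_s|\le2(1-\alpha)^s$, it follows that
$$|e_{s+1}|\le\max(1,2-2\alpha)(1-\alpha)^s=2(1-\alpha)^{s+1}.$$
Finally, $(1-\alpha)^B\le\zeta$. □

### 4.2 Links

A *link* $L$ has a level $t$ and a target node $z$. It consists of a circuit that steers toward a value $\theta_L$, together with a complete binary tree. The $B^2$ leaves of the tree are the nodes of the bundles in Lemma 6, in order. We call the internal nodes *tree nodes*, and we call the root $o_L$.

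Each tree edge has weight $\alpha$, except that the edge above the subtree of bundle $s$ has weight $\alpha(1-\alpha)^s$. For a tree node $v$, let $\pi_v$ be the weighted sum of its two *inputs*, the nodes just below it. Thus $|\pi_v|\le2\alpha$. Let $g_v$ be the product of the weights on the path from $v$ to the root. Telescoping gives
$$o_L=\bar o_L+\sum_{\text{tree nodes }v}g_v(v-\pi_v),\qquad\text{where }\ \bar o_L=\sum_{\text{leaves }v}g_vv. \tag{5}$$
We have $\bar o_L=\eta\sum_s(1-\alpha)^sm_s$. On $\mathcal G$ this is $\eta\theta_L\pm2\zeta$, whatever the noise in the circuit.

**Registers.** Let $\delta=\delta_1\eta$. Each variable of $\mathcal M$ is represented by a *register* of nodes $z_1,\dots,z_M$, where $M$ is the least odd integer above $8\delta^{-2}\ln(1/\zeta)$. Note that $M=\mathrm{polylog}(n)$. The map $x(y)$ takes the majority of each register.

Add the two constant rules to every menu. Each $z_j$ is the target of one level-1 link for each rule. That link applies its rule to the decoded parents, obtaining a distribution $p$ on $\{\pm1\}$. It sets
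$$\theta_L=\frac{\sum_{b=\pm1}b\,p(b)\prod_{i<j}(1+\delta bz_i)}{\sum_{b=\pm1}p(b)\prod_{i<j}(1+\delta bz_i)}. \tag{6}$$
For a constant rule this value is constant, and the circuit reads nothing outside its link. For register nodes we put $\pi_z=\mu_z=0$.

**Deeper links.** Let $L$ be a link of level $t$ with target $z$. List its tree nodes $v_1,v_2,\dots$ from the bottom up, and abbreviate $\pi_{v_j}$ and $g_{v_j}$ as $\pi_j$ and $g_j$. Define
$$h_j=1+z\Big(\mu_z+\delta_t\bar o_L+\delta_t\sum_{i\le j}g_i(v_i-\pi_i)\Big),\qquad \mu_j^*=\pi_j+\frac{\delta_tg_j(1-\pi_j^2)z}{h_{j-1}} .$$
The value $\mu_j^*$ is the mean that Bayes' rule prescribes for $v_j$ if the tree is generated after $z$. It depends on too many nodes to appear in a table. We approximate it by
$$\mu_{v_j}=\begin{cases}\pi_j+\dfrac{\delta_tg_j(1-\pi_j^2)z}{1+z\pi_z}&\text{if }g_j>\xi^2,\\[2mm]\pi_j&\text{otherwise.}\end{cases}$$
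Call $v_j$ *heavy* in the first case. The value $\mu_{v_j}$ depends only on the inputs of $v_j$, on $z$, and on the inputs of $z$.

For every register or tree node we have $|\mu_z-\pi_z|\le2\xi^2$. By (5), the quantity $\bar o_L+\sum_{i\le j}g_i(v_i-\pi_i)$ is the conditional expectation of $o_L$ when the later tree nodes have means $\pi$. It therefore lies in $[-1,1]$, and $|h_j-(1+z\pi_z)|\le3\xi^2$. In both cases it follows that
$$|\mu_j^*-\mu_{v_j}|=O(\delta_t\xi^2). \tag{7}$$

If $t<t^*$, we make $v_j$ the target of one link $L_j$ of level $t+1$, which supplies the missing amount:
$$\theta_{L_j}=\frac{\mu_j^*-\mu_{v_j}}{\delta_{t+1}\eta}. \tag{8}$$
By (7), $|\theta_{L_j}|=O(\xi/\eta)\le1$. A circuit of size $\mathrm{polylog}(n)$ computes this value from $z$, the arguments of $\mu_z$, the leaves of $L$, and $v_1,\dots,v_{j-1}$.

**The network $P'_w$.** Nothing so far depends on $w$. A level-1 link is *active* if $w$ selects its rule, and *passive* otherwise. Each link $L_j$ has the status opposite to that of $L$. The remaining tables are defined as follows.

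- A node $z$ that is the target of an active link $L$ of level $t$ has conditional mean $\mu_z+\delta_to_L$.
- Every other tree node $v$ has conditional mean $\pi_v$.

All these means have magnitude at most $2\alpha+3\xi^2\le6\alpha$.

The following order shows that the graph is acyclic. First generate the registers in a topological order of $w$, preceding each register node by its active link. Then go through the passive links in increasing order of level. For each one, generate its circuit and then its tree nodes, preceding $v_j$ by the active link $L_j$ if there is one. When a passive link of level $t$ is reached, all registers and all links of level below $t$ already exist, so every required input is available. The bundles that read and distribute a node are placed directly after it.

We define $\Gamma(\cdot|x)$ to be the network obtained by selecting the constant rules that spell out $x$.

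### 4.3 Reversing a Link

Let $D_{\rm act}(L)$ be the product of the table entries, at configuration $y$, of the tree nodes of $L$ and of all links descended from it, when $L$ is active. Define $D_{\rm pas}(L)$ in the same way for passive $L$. Let $|L|$ be the number of these nodes.

**Lemma 7** (Reversal). *For $y\in\mathcal G$ and every link $L$ of level $t$ with target $z$,*
$$\big(1+z(\mu_z+\delta_to_L)\big)D_{\rm act}(L)=e^{\pm O(\zeta|L|)}\big(1+z(\mu_z+\delta_t\eta\theta_L)\big)D_{\rm pas}(L).$$

*Proof.* For $v=\pm1$ we have $(1+v\pi)(v-\pi)=v(1-\pi^2)$. Hence
$$1+v_j\mu_j^*=(1+v_j\pi_j)\,h_j/h_{j-1}. \tag{9}$$
We use downward induction on $t$. For $t<t^*$,
$$\begin{aligned}
D_{\rm pas}(L)&=\prod_j\frac{1+v_j(\mu_{v_j}+\delta_{t+1}o_{L_j})}2\,D_{\rm act}(L_j)\\
&\approx\prod_j\frac{1+v_j\mu_j^*}2\,D_{\rm pas}(L_j)\\
&=\frac{h_{B^2-1}}{h_0}\,D_{\rm act}(L).
\end{aligned}$$
The second line uses the induction hypothesis and (8), and the third uses (9). For $t=t^*$, the tree nodes have means $\pi_j=\mu_j^*\pm O(\zeta)$. The same conclusion then follows from (9), with relative error $O(\zeta)$ per node.

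By (5), $h_{B^2-1}=1+z(\mu_z+\delta_to_L)$. By Lemma 6, $h_0=1+z(\mu_z+\delta_t\eta\theta_L)\pm2\zeta$. The logarithmic errors add over the recursion, with $O(\zeta)$ for each link and each last-level node. □

So an active link acts like a passive one together with a direct bias on its target. No other trace of its status remains.

### 4.4 Completing the Simulation

*Proof of Theorem 5.* We check (b), then (a), and then the size and degree bounds.

For (b), apply Lemma 7 to each active level-1 link. On $\mathcal G$ this gives
$$P'_w(y)=e^{\pm O(n\zeta)}\,\Phi(y)\prod_{\text{register nodes }z}\frac{1+\delta\theta_zz}{2}.$$
Here $\theta_z$ is the value of the active link into $z$. The factor $\Phi(y)$ is the product of $D_{\rm pas}(L)$ over all level-1 links and of the table entries of all nodes that are neither tree nor register nodes. It does not depend on $w$.

By (6), the product over the register of variable $i$ telescopes to
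$$\sum_{b=\pm1}p_i(b)\prod_j\frac{1+\delta bz_j}2\ \ge\ p_i(x_i)\prod_j\frac{1+\delta x_iz_j}2,$$
where $x=x(y)$ and $p_i$ is the selected rule evaluated at $x$. We have $\prod_ip_i(x_i)=P_w(x)$. For the constant rules defining $\Gamma(\cdot|x)$, equality holds with $p_i(x_i)=1$. Comparing the two expressions proves (b), since $n\zeta=n^{-c-1}$.

For (a), the nodes of register $i$ are independent under $\Gamma(\cdot|x)$. Each has mean $\delta_1\mathbb E\bar o_L$ for a link with $\theta_L=x_i$. By Lemma 6 and the bound on $\mathcal G$, this mean times $x_i$ is at least $\delta/2$. The majority is wrong with probability at most $e^{-M\delta^2/8}\le\zeta$. A union bound proves (a).

The number of nodes is at most $n^{1-\epsilon}B^{2t^*}\mathrm{polylog}(n)\le n$. We pad to exactly $n$ with independent fair coins.

Over all selections together, a bundle node has at most $2k_0$ possible parents, a tree node at most 6, and a register node at most 34. Take $k=2k_0$, and let each scope consist of a node and its possible parents.

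A node has $O(B)$ children, apart from the heavy nodes that use it in the correction term of $\mu$. Those heavy nodes belong to the $O(1)$ links that target the node itself or the tree node above it. In each link, they lie among the top $B-1$ nodes or in the $O(\log B)$ subtrees with $(1-\alpha)^s>\xi^2$. The fan-out is therefore $O(B\log B)$.

Each table contributes $O(1)$ to the width at each node in its scope. A node that enters only the correction term changes the mean by $O(\xi^2)$, so it receives only $O(\xi^2)$. The width is therefore $O(B+\xi^2B\log B)=O(B)$. □

## 5 Hardness of Learning

**Theorem 8** (Learning: computational lower bound). *Suppose Assumptions 1 and 2 hold. For every $\gamma<\frac12$ there is a $k$ such that, for all $\epsilon\in(0,1)$ and $c\ge1$, there are $C,c'>0$ with the following property. Consider any randomized learner that runs in time $n^c$ and outputs a score $f$. For every large $n$, there is a $\gamma$-bounded Bayesian network $P$ on $n$ binary variables with*
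$$\text{fan-in}\le k,\qquad\text{fan-out}\le C\log n\log\log n,\qquad\text{width}\le C\log n,$$
*on whose samples*
$$\mathbb E\ \mathrm{agr}_{n^{1-\epsilon}}(f,P)\le n^{-c'} .$$
*This holds even if the learner is also given $n$ scopes of size at most $k+1$ over which $P$ factors.*

A score may be off by a constant, so it need not know the total number of coins. We therefore let that number vary between samples. The score must then know how many coins each part of the network uses.

*Proof.* Let $T=\lceil6n^{1-\epsilon}\rceil$ and $\lambda=\lfloor n^{\epsilon'}\rfloor$, for a small constant $0<\epsilon'\le\frac12$. For $j\in\{1,\dots,\lambda\}$ we define a random menu network and selection of *type $j$*.

Draw $\lambda$ independent instances from Proposition 4, the first $j$ high and the rest low. Create $\lambda^4$ fair *switch* bits. Each switch controls a block containing $T$ independent copies of every instance. When the switch is off, every rule in its block outputs 0. If $\nu(x)$ counts the switches that are on, then on the support
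$$\log P_w(x)=-\lambda^4-\nu(x)\,T(\lambda h+j). \tag{10}$$

By Proposition 4 and a hybrid argument, all types are indistinguishable given the menu network and $\mathrm{poly}(n)$ samples. The size is $T\cdot\mathrm{poly}(\lambda)$, which is at most $n^{1-\epsilon/2}$ for small $\epsilon'$. Apply Theorem 5 with parameters $\epsilon/2$ and $c+1$.

Draw $x\sim P_w$ and $y\sim\Gamma(\cdot|x)$. By (a) and (b), the law of $y$ is within $2n^{-c-1}$ of $P'_w$. The learner reads at most $n^c$ samples. We may therefore run it on these simulated samples, at a cost of $2/n$ in total variation.

For the resulting score $f$ and a fresh pair $(x,y)$, put $S=f(y)-\lfloor\log\Gamma(y|x)\rfloor$. For each candidate type $i$, define
$$a_i=\sup_\tau\ \Pr\big[\,|S+\nu(x)T(\lambda h+i)-\tau|\le T/5\,\big].$$
We establish three facts about these numbers.

*A good score makes $a_j$ large for the true type $j$.* Except with probability $O(1/\lambda)$,
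$$\tfrac12P_w(x)\Gamma(y|x)\le P'_w(y)\le\lambda P_w(x)\Gamma(y|x).$$
The lower bound follows from (a) and (b). For the upper bound, the violating pairs with $x=x(y)$ have total mass at most $\sum_yP'_w(y)/\lambda=1/\lambda$. Combining these bounds with (10) and $n^{1-\epsilon}+\log\lambda+1\le T/5$ gives
$$\mathrm{agr}_{n^{1-\epsilon}}(f,P'_w)\le a_j+O(1/\lambda). \tag{11}$$

*Few of the $a_i$ can be large.* Fix a value of $\tau$ for each $i$, and consider the corresponding events. Suppose $(x,y)$ and $(x',y')$ both lie in the events for two types $i\ne i'$. Subtracting the four inequalities gives $|(\nu(x)-\nu(x'))(i-i')|\,T\le4T/5$, so $\nu(x)=\nu(x')$. Each value of $\nu$ has probability at most $\lambda^{-2}$, so each pairwise intersection does too. By Bonferroni's inequality,
$$\sum_ia_i\le1+\binom\lambda2\lambda^{-2}\le2. \tag{12}$$

*The expectation of $a_i$ barely depends on the true type.* Using $n$ further samples, we can efficiently compute the empirical version $\hat a_i$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E|\hat a_i-a_i|=O(n^{-1/2})$. The whole computation, including the run of the learner, uses only the menu network and samples from $P_w$. Write $\mathbb E_j$ for expectation under type $j$. Indistinguishability gives
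$$\mathbb E_ja_j\le\mathbb E_1a_j+O(1/\lambda).$$

Summing over $j$ and using (12), we get $\sum_j\mathbb E_ja_j=O(1)$. So some type has $\mathbb E_ja_j=O(1/\lambda)$. By (11), some network of that type has expected agreement $O(1/\lambda)$. Take $c'=\epsilon'/2$. □

**Corollary 9** (Learning: total variation and KL-divergence). *In Theorem 8, suppose the score represents a distribution $Q$. With probability $1-o(1)$, we have $Q(y)\le2^{1-n^{1-\epsilon}}P(y)$ on a set of $P$-probability $1-o(1)$. Consequently,*
$$d_{\rm TV}(P,Q)=1-o(1),\qquad D(P\|Q)\ge(1-o(1))\,n^{1-\epsilon}.$$

*Proof.* Let $t=n^{1-\epsilon}-1$. By Markov's inequality, the agreement is $o(1)$ with probability $1-o(1)$. In that case $|\log(Q(y)/P(y))|>t$ on a set of $P$-probability $1-o(1)$. The set where $Q>2^tP$ has $P$-probability at most $2^{-t}$. Removing it leaves the desired set $U$, and $Q(U)\le2^{-t}$. Finally, $D(P\|Q)\ge P(U)\log(1/Q(U))-1$. □

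Theorems 1 and 8 together locate the threshold. Fix $0<\gamma<\frac12$ and a sufficiently large constant fan-in. Polynomial-time learning is possible at width $O(\log n)$, and is impossible under any width bound that is $\omega(\log n)$. It is possible at fan-out $O(\log n)$, and is impossible under any fan-out bound that is $\omega(\log n\log\log n)$.

Since the scopes are given, the lower bound covers parameter estimation for factor graphs as well as structure learning. It also applies to compression. The negated lengths of an efficient prefix code form a score, so every efficiently learned code has redundancy $\Omega(n^{1-\epsilon})$ bits per sample on some such network.

## 6 Related Work

### 6.1 Markov Networks

After Abbeel et al. (2005), faster algorithms were given by Bresler (2015), Hamilton et al. (2017), and Klivans and Meka (2017). Santhanam and Wainwright (2012) show that recovering the graph can require a number of samples exponential in the width. That bound does not apply to learning the distribution, for which polynomially many samples suffice here.

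Kearns et al. (1994) distinguish learning an evaluator from learning a generator. Bogdanov et al. (2008) prove hardness results for Markov networks with hidden variables by embedding circuits. Risteski and Vuong (2026) embed signature verification to show that generators for fully observed Ising models are hard to learn. Their models have constant width, so accurate scores for them are easy to learn. Our targets must also be Bayesian networks, which means that they have to produce their signatures with every intermediate value visible.

### 6.2 Bayesian Networks

Efficient algorithms exist for trees (Chow & Liu, 1968) and for bounded fan-in with a known chordal skeleton (Bhattacharyya et al., 2024). The latter paper also gives an inefficient learner with nearly optimal sample complexity for all networks of bounded fan-in.

Finding an optimal network is NP-hard (Chickering, 1996), even in the large-sample limit (Chickering et al., 2004) and under a promise that a small network exists (Bhattacharyya et al., 2025). These results require the output to be a Bayesian network, so they leave the factor graph approach open. Reductions from sparse noisy parity, discussed by Klivans and Meka (2017), suggest running time $n^{\Omega(k)}$, which is polynomial for fixed $k$. We know of no published superpolynomial lower bound for learning arbitrary evaluators of fully observed networks with fixed fan-in.

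### 6.3 Techniques

Section 3 draws on several ideas from cryptography:

- Trapdoor preimage sampling is due to Gentry et al. (2008) and Micciancio and Peikert (2012).
- Transcripts that hide their order of generation appear in Cramer et al. (1994).
- The two forms of $A$ resemble lossy functions (Peikert & Waters, 2008), and the rounding argument is that of Banerjee et al. (2012).
- Our signatures follow Boyen and Li (2016).
- Step 2 of Proposition 4 combines constrained signatures (Boneh & Zhandry, 2014) with a variant of hidden triggers (Sahai & Waters, 2014).

In Section 4, Lemma 6 is in the spirit of coding with feedback (Horstein, 1963), and identity (9) is a Doob transform. The recursion of links is what allows this transform to be implemented with bounded fan-in.

## 7 Discussion

Under two cryptographic assumptions, we have shown that bounded fan-in, full observability and nearly uniform tables do not make the likelihood of a Bayesian network efficiently learnable. A bound on connectivity of the kind assumed by Abbeel et al. is needed. Existing algorithms already cover the whole tractable range of widths, and the tractable range of fan-outs up to a factor of $\log\log n$.

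We have not closed that last factor, which comes from the heavy nodes of a link. We also do not know whether obfuscation can be avoided. It enters only through Proposition 4, so any other construction of that pair of ensembles would give the same theorem. Our bound excludes normalized KL-divergence $o(n^{-\epsilon})$, but it leaves a small constant normalized divergence open.

The hard networks depend on precise cancellations, and their fan-in is a large constant that grows as $\gamma$ approaches $\frac12$. They are unlikely to resemble networks met in practice. They do show that an efficient guarantee at large fan-out must rest on some further assumption, such as a known ordering or a quantitative form of faithfulness.

## References

Abbeel, P., Koller, D., & Ng, A. Y. (2005). Learning factor graphs in polynomial time & sample complexity. *Proc. UAI*. arXiv:1207.1366.

Banerjee, A., Peikert, C., & Rosen, A. (2012). Pseudorandom functions and lattices. *Proc. EUROCRYPT*.

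Barak, B., et al. (2001). On the (im)possibility of obfuscating programs. *Proc. CRYPTO*.

Bhattacharyya, A., Choo, D., Gayen, S., & Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. *Proc. AAAI*.

Bhattacharyya, A., Gayen, S., George John, P., Sen, S., & Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Bogdanov, A., Mossel, E., & Vadhan, S. (2008). The complexity of distinguishing Markov random fields. *Proc. RANDOM*.

Boneh, D., et al. (2014). Fully key-homomorphic encryption, arithmetic circuit ABE and compact garbled circuits. *Proc. EUROCRYPT*.

Boneh, D., & Zhandry, M. (2014). Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. *Proc. CRYPTO*.

Boyen, X., & Li, Q. (2016). Towards tightly secure lattice short signature and ID-based encryption. *Proc. ASIACRYPT*.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Proc. STOC*.

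Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*.

Chow, C. K., & Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory*.

Cramer, R., Damgård, I., & Schoenmakers, B. (1994). Proofs of partial knowledge and simplified design of witness hiding protocols. *Proc. CRYPTO*.

Gentry, C., Peikert, C., & Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. *Proc. STOC*.

Gentry, C., Sahai, A., & Waters, B. (2013). Homomorphic encryption from learning with errors. *Proc. CRYPTO*.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *J. ACM*.

Hamilton, L., Koehler, F., & Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. *Proc. NIPS*.

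Håstad, J., Impagliazzo, R., Levin, L., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Computing*.

Höffgen, K.-U. (1993). Learning and robust learning of product distributions. *Proc. COLT*.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Information Theory*.

Jain, A., Lin, H., & Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *Proc. STOC*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., & Sellie, L. (1994). On the learnability of discrete distributions. *Proc. STOC*.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. *Proc. FOCS*. arXiv:1706.06274.

Micciancio, D., & Peikert, C. (2012). Trapdoors for lattices: Simpler, tighter, faster, smaller. *Proc. EUROCRYPT*.

Peikert, C., & Waters, B. (2008). Lossy trapdoor functions and their applications. *Proc. STOC*.

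Pippenger, N. (1985). On networks of noisy gates. *Proc. FOCS*.

Regev, O. (2005). On lattices, learning with errors, random linear codes, and cryptography. *Proc. STOC*.

Risteski, A., & Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Sahai, A., & Waters, B. (2014). How to use indistinguishability obfuscation: Deniable encryption, and more. *Proc. STOC*.

Santhanam, N., & Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Information Theory*.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
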